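\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}

\title{Gradient and sphere-preserving flows without splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual neural networks can be modelled as compositions of flow maps, and it is natural to ask how much is lost by restricting the vector fields. Celledoni, Murari, Owren, Sch\"onlieb and Sherry showed that gradient and sphere-preserving fields approximate whatever general $\C^1$ fields approximate. Their argument combines the Presnov decomposition with the convergence of Lie--Trotter splitting. We give a short proof that uses neither. In dimension at least two, every flow map coincides on a compact set with a finite composition of translations and sphere-preserving flow maps. This follows from the formula for the intersection of two circles and from a half-turn. Since the representation is exact, there is no error to estimate, and the theorem holds in every norm.
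\end{abstract}

\section{Introduction}
A layer of a residual neural network can be read as one step of a numerical method for an ODE. The network then becomes a discrete version of a composition of flow maps, and structure can be built into it by prescribing the type of vector field in each layer. This is the approach of Celledoni, Murari, Owren, Sch\"onlieb and Sherry~\cite{CMOSS}. Their main approximation theorem, in~\cite[section~2.1]{CMOSS}, says that two types suffice: gradient fields, and fields tangent to the spheres centred at the origin.

The proof in~\cite{CMOSS} is the shortest earlier one that we know. It writes each vector field as a sum of fields of the two types, by a theorem of Presnov~\cite{Presnov}, and approximates the flow of the sum by Lie--Trotter splitting. The local error is bounded in an appendix by two applications of Gronwall's inequality, and these errors must then be propagated through all the steps. In this paper, we factorise the flow map itself, and do so exactly. The decomposition theorem and the whole error analysis then disappear. We use only the $\C^1$ dependence of flows on their initial data, the contraction principle and the inverse function theorem.

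Several related results are known. Duan and Cai~\cite{DC} obtain uniform approximation from affine fields and one nonlinear field, again by splitting. For smooth maps of compact manifolds, we mention the density of compositions of gradient flows, proved by Kazandjian, Mohsen and Pozzoli~\cite{KMP} with elliptic operators and product formulas, and the exact factorisation into optimal transport maps, proved by Abdelgalil and Georgiou~\cite{AG} with the Nash--Moser theorem. Closest in spirit is the theorem of Agrachev and Caponigro~\cite{AC}. It represents smooth diffeomorphisms isotopic to the identity exactly, by flows from a bracket-generating family that is closed under multiplication by smooth functions.

Both ideas in our proof are borrowed from the study of diffeomorphism groups. The first is to factorise a map near the identity into maps that preserve the fibres of transverse fibrations; see Haller and Teichmann~\cite{HT}, and~\cite[Theorem~10.7]{Rudin} for the classical version in coordinates. The second is to take a commutator with a map that moves a support off itself, as in Burago, Ivanov and Polterovich~\cite{BIP}. Brandenbursky and K\k{e}dra~\cite{BK} use the fact that such a commutator is a product of two autonomous flow maps. Our contribution is to observe that, for two families of concentric spheres, each idea reduces to an explicit formula, and that together they prove the theorem of~\cite{CMOSS}. None of the results just cited is used in the proof.

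The paper has three sections. Section~\ref{se:approx} contains the theorem and its complete proof, and section~\ref{se:conclusion} discusses what remains to be done. We first give an example that explains why we avoid splitting.

\subsection{Splitting of a vector field in the plane}\label{se:example}
Suppose that $f=\nabla U+X_S$, with $U(0)=0$ and $x^TX_S(x)=0$. Then $x^T\nabla U(x)=x^Tf(x)$, which forces $U(x)=\int_0^1x^Tf(sx)\,\mathrm ds$. For the $\C^1$ field $f(x)=(|x_2|^{3/2},0)$ this gives
\[
U(x)=\tfrac25\,x_1|x_2|^{3/2},
\]
and $\nabla U$ is not locally Lipschitz. The splitting estimate in~\cite{CMOSS} assumes Lipschitz components, so that route also needs a preliminary smoothing of $f$. Moreover, it controls the error only in the supremum norm and in weaker norms, whereas the theorem is stated for an arbitrary norm. An exact identity deals with both points at once.

\section{Universal approximation through exact identities}\label{se:approx}
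We write $\Phi_X^t$ for the time-$t$ flow map of a vector field $X$, and $|\cdot|$ for the Euclidean norm. A field $X$ is \emph{sphere-preserving} if $x^TX(x)=0$ for all $x\in\R^n$. The translation $T_v(x)=x+v$ is the time-$1$ flow map of the gradient of $x\mapsto v^Tx$. For $n\geq2$, we set
\[
H=\{x\in\R^n:\ x_2>0\},\qquad e=(1,0,\ldots,0),\qquad Z(x)=(-x_2,x_1,0,\ldots,0).
\]
The field $Z$ is sphere-preserving, and its flow rotates the first two coordinates. The half-turn $R=\Phi_Z^\pi$ satisfies $R\circ R=\mathrm{id}$ and moves $H$ off itself.

We say that a $\C^1$ diffeomorphism of $\R^n$ is \emph{supported in $H$} if it fixes every point outside $H$. Being a bijection, it then maps $H$ onto $H$. Our first tool turns such a map into two flow maps, provided that it preserves the distance to the origin.

\begin{proposition}\label{pr:turn}
Let $a$ be a $\C^1$ diffeomorphism supported in $H$, with $|a(x)|=|x|$ for all $x$. Then there is a sphere-preserving field $X$ such that $a=\Phi_X^\pi\circ R$ on $H$.
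\end{proposition}

\begin{proof}
Define $X$ by $X(a(x))=Da(x)Z(x)$. By the chain rule, a curve $y(t)$ solves $\dot y=X(y)$ if and only if $x(t)=a^{-1}(y(t))$ solves $\dot x=Z(x)$. Hence $X$ has a unique global flow,
\[
\Phi_X^t=a\circ\Phi_Z^t\circ a^{-1}.
\]
All three factors preserve $|\cdot|$, so $X$ is sphere-preserving. If $x\in H$, then $Rx\notin H$, so $a^{-1}$ fixes $Rx$ and $\Phi_X^\pi(Rx)=a(RRx)=a(x)$.
\end{proof}

\subsection{Approximation based on a flow map factorisation}
We now state the theorem of~\cite{CMOSS}, together with the exact statement from which it follows.

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^n$ be compact, let $F:\Omega\to\R^n$ be continuous, and let $\|\cdot\|$ be any norm on maps from $\Omega$ to $\R^n$. Assume that for every $\varepsilon>0$ there are $\C^1$ vector fields $f_1,\ldots,f_k$ and times $h_1,\ldots,h_k$ such that
\begin{equation}\label{eq:hyp}
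\|F-G\|<\varepsilon,\qquad G=\Phi_{f_k}^{h_k}\circ\ldots\circ\Phi_{f_1}^{h_1}.
\end{equation}
Then for every $\varepsilon>0$ there are potentials $U^j$, sphere-preserving fields $X_S^j$ and times $\tau_j>0$ such that
\begin{equation}\label{eq:concl}
\big\|F-\Phi_{\nabla U^\ell}^{\tau_\ell}\circ\Phi_{X_S^\ell}^{\tau_\ell}\circ\ldots\circ\Phi_{\nabla U^1}^{\tau_1}\circ\Phi_{X_S^1}^{\tau_1}\big\|<\varepsilon.
\end{equation}
In fact, the composition in~\eqref{eq:concl} can be chosen equal to $G$ on $\Omega$, and for $n\geq2$ all the potentials can be chosen linear.
\end{theorem}

The norm need only be defined on a space containing $F$ and the $\C^1$ maps. For $G$ to make sense, each $f_i$ is understood to be $\C^1$ on an open set containing the trajectories involved in evaluating $G$ on $\Omega$. As in the proof in~\cite{CMOSS}, the number of factors may increase. One can arrange $k=\ell$ by appending zero fields to the shorter composition.

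The remaining ingredient is that a short flow can be carried out in two moves, the first along spheres centred at $0$ and the second along spheres centred at $e$. The first move turns a point about the origin until it is at the correct distance from $e$.

\begin{proposition}\label{pr:two}
Let $f$ be a $\C^1$ vector field with compact support $K\subset H$. For all sufficiently small $|t|$, we have $\Phi_f^t=b\circ a$, where $a$ and $b$ are $\C^1$ diffeomorphisms supported in $H$ and
\[
|a(x)|=|x|,\qquad |b(x)-e|=|x-e|\qquad\text{for all }x\in\R^n.
\]
\end{proposition}

\begin{proof}
Set $a_t(x)=x$ for $x\notin H$, and for $x\in H$ set
\[
a_t(x)=\Big(u,\ \sqrt{x_1^2+x_2^2-u^2},\ x_3,\ldots,x_n\Big),\qquad u=\tfrac12\big(|x|^2+1-|\Phi_f^t(x)-e|^2\big).
\]
If $t=0$ or $x\notin K$, then $\Phi_f^t(x)=x$, so $u=x_1$, the radicand is $x_2^2$, and $a_t(x)=x$. Since $K\subset H$ is compact, the radicand is positive on all of $H$ for small $|t|$. Thus $a_t(x)$ is $\C^1$ in $(t,x)$ and, by compactness again, $Da_t\to I$ uniformly on $\R^n$ as $t\to0$. For small $|t|$, the map $a_t-\mathrm{id}$ is therefore $\frac12$-Lipschitz. Hence $a=a_t$ is a bijection by the contraction principle, and a $\C^1$ diffeomorphism by the inverse function theorem.

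By construction $|a(x)|=|x|$, and for $x\in H$
\[
|a(x)-e|^2=|x|^2-2u+1=|\Phi_f^t(x)-e|^2.
\]
Outside $H$, both $a$ and $\Phi_f^t$ are the identity. So $b=\Phi_f^t\circ a^{-1}$ is supported in $H$ and preserves the distance to $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The trajectories of $f_i$ that enter $G|_\Omega$ fill a compact set. Multiplying $f_i$ by a cut-off function equal to $1$ near this set, we may assume that $f_i$ is defined on $\R^n$ and has compact support. If $n=1$, each $f_i$ is already a gradient.

Let $n\geq2$. We show that $G$ coincides on $\Omega$ with a composition of translations and sphere-preserving flow maps. Conjugating $G$ by a translation, which adds only two factors, we may assume that $\Omega$ and the supports of all the $f_i$ lie in $H$. Since $\Phi_{f_i}^{h_i}$ is the $m$-fold iterate of $\Phi_{f_i}^{h_i/m}$, taking $m$ large makes $G$ a composition of maps $b\circ a$ as in Proposition~\ref{pr:two}. The translations $T_{\pm e}$ preserve $H$, so Proposition~\ref{pr:turn} applies both to $a$ and to $T_{-e}\circ b\circ T_e$. It gives sphere-preserving fields $X$ and $Y$ with
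\begin{equation}\label{eq:word}
b\circ a=T_e\circ\Phi_Y^\pi\circ R\circ T_{-e}\circ\Phi_X^\pi\circ R\qquad\text{on }H.
\end{equation}
Each $b\circ a$ maps $H$ onto $H$, so these identities can be composed. This represents $G$ on $H\supset\Omega$, as required.

Finally, for any $n$, the zero field is both a gradient and sphere-preserving, and $\Phi_X^t=\Phi_{tX}^1$. Inserting identity maps and rescaling the fields gives the alternating form in~\eqref{eq:concl}, with all $\tau_j=1$. This composition equals $G$ near $\Omega$, so~\eqref{eq:concl} is the inequality~\eqref{eq:hyp}.
\end{proof}

In~\cite{CMOSS}, the theorem is followed by a version with expansive and contractive fields, whose flows strictly increase or strictly decrease distances in positive time. It is derived there from a universal approximation theorem for shallow networks. For $n\geq2$, it now follows directly.

\begin{corollary}
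Let $n\geq2$. Under the hypothesis of Theorem~\ref{thm:main}, $F$ is a limit, in the same norm, of compositions of flow maps of expansive, contractive and sphere-preserving fields.
\end{corollary}

\begin{proof}
The field $X_E(x)=x$ is expansive and $X_C(x)=2v-x$ is contractive. Their flow maps at time $\log2$ are $x\mapsto2x$ and $x\mapsto v+x/2$, whose composition is $T_v$. Substitute this for each translation in the proof above.
\end{proof}

We close with a comment on regularity, which the theorem of~\cite{CMOSS} does not prescribe for the new fields. Our sphere-preserving fields are continuous, like the Presnov components in section~\ref{se:example}, and Proposition~\ref{pr:turn} shows that they always have unique global $\C^1$ flows. If the $f_i$ are $\C^\infty$, the formulas give $\C^\infty$ fields, which are linear outside a compact set and hence globally Lipschitz. This case can always be reached when $\|\cdot\|$ is bounded by a multiple of the $\C^1$ norm, as the supremum and $L^p$ norms are. Indeed, mollifying the compactly supported $f_i$ changes them, and hence their flow maps and $G$, arbitrarily little in $\C^1$. The strict inequality~\eqref{eq:hyp} therefore persists.

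\section{Conclusion and future directions}\label{se:conclusion}
We have derived the approximation theorem of~\cite{CMOSS}, for all dimensions and all norms, from the identity~\eqref{eq:word}. Besides removing the error analysis, this shows that for $n\geq2$ the gradient layers are needed only to move the centre of the spheres. They cannot be omitted altogether, since sphere-preserving flows never change $|x|$.

The argument concerns expressivity and does not replace splitting as a numerical method, because the half-turns in~\eqref{eq:word} are far from the identity even when the time step is small. It would be interesting to know how few factors suffice, and whether the exact representation of a $\C^1$ flow can always be achieved with $\C^1$ fields.

\end{document}
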